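\documentclass{scrartcl}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\BP}{\mathcal{C}_{\mathrm{BP}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intt}{int}
\addtokomafont{disposition}{\rmfamily}

\begin{document}

\title{Symmetric Cone Separation via Bishop-Phelps Cones Without a Uniform Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
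Two cones in a real normed space are known to be strictly separated by a Bishop-Phelps cone if the convex hulls of their norm-bases are at positive distance. This gap condition is not necessary. We give a necessary and sufficient condition, valid for arbitrary cones in the given norm of an arbitrary normed space. For separable cones it says that one explicit closed affine subspace avoids the origin and both norm-bases. For closed convex cones in nearly very convex spaces it reduces to trivial intersection and a single inequality. In reflexive spaces, and more generally in spaces with Corson's property (C), separation can be tested on $\aleph_1$ rays, and this cardinal is optimal. We also determine exactly the Banach spaces in which each of the simpler criteria characterizes separation. For the gap condition these are the finite-dimensional spaces (closed cones) and the reflexive spaces (closed convex cones). For the affine subspace criterion they are the separable spaces under Martin's Maximum, but they form a larger class under the Continuum Hypothesis.
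\end{abstract}

\noindent\textbf{Mathematics subject classifications (MSC 2020):} 46N10, 46B20, 46B26, 52A07, 90C29

\section{Introduction}\label{sec:intro}

Theorems that place a conical surface between two cones are a basic tool of nonconvex vector optimization, where they lead to scalarizations of properly efficient points (see, e.g., \cite{GMP}, \cite{GKT1,GKT2}, \cite{Henig}, \cite{Kasimbeyli}). Surfaces of Bishop-Phelps type are especially convenient, because one functional, one number and the norm of the space describe them. We begin by fixing the notion of separation.

Let $(X,\|\cdot\|)$ be a real normed space with dual $(X^*,\|\cdot\|_*)$. Throughout, $C,K\subseteq X$ are non-trivial cones, which need be neither closed nor convex. Denote by $\BP$ the family of \textbf{Bishop-Phelps cones}
$$
C(x^*,\alpha):=\{x\in X\mid x^*(x)\geq\alpha\|x\|\},\qquad x^*\in X^*,\quad \|x^*\|_*>\alpha>0 .
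$$

\begin{definition}[\cite{GGMT}]
Put
\begin{align*}
\mathcal N(C,K\mid\BP)&:=\{\mathfrak C\in\BP\mid C\setminus\{0_X\}\subseteq\intt\mathfrak C,\ K\cap\mathfrak C=\{0_X\}\},\\
\mathcal S(C,K\mid\BP)&:=\mathcal N(C,K\mid\BP)\cup\mathcal N(K,C\mid\BP).
\end{align*}
The pair $(C,K)$ is \textbf{strictly separated} (in a symmetric way) if the second set is non-empty, and \textbf{strictly separated in a non-symmetric way} if the first one is.
\end{definition}

Let $B_C:=\{x\in C\mid\|x\|=1\}$ be the norm-base of $C$, and let $S_C:=\conv B_C$. Building on \cite{Kasimbeyli}, \cite{GMP} and \cite{GKT2}, Garc\'ia-Casta\~no, G\"unther, Melguizo Padial and Tammer \cite[Th.~4.6]{GGMT} proved that the \textbf{gap condition}
\begin{equation}\label{G}
0_X\notin\cl(S_C-S_K)\tag{G}
\end{equation}
holds if and only if $\mathcal S(C,K\mid\BP)$ contains a cone $C(x^*,\alpha)$ such that the infimum of $x^*$ over the norm-base of the enclosed cone exceeds $\alpha$. When $\cl S_C$ and $\cl S_K$ are weakly compact, it is enough that $x^*>\alpha$ on the weak closure of that norm-base \cite[Th.~4.7]{GGMT}. These theorems concern subfamilies of $\BP$. They do not decide whether $\mathcal S(C,K\mid\BP)$ itself is non-empty.

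\begin{example}\label{ex:l1}
In $X=\ell_1$, let $C$ be the positive cone and $K:=\{x\mid\sum_n x_n/n\leq0\}$. The functional $x^*:=(1+1/n)_n$ is greater than $1$ on $B_C$ and less than $1$ on $B_K$, so $C(x^*,1)\in\mathcal N(C,K\mid\BP)$. Since $e_n\in C$ and $e_n-e_1/n\in K$, condition \eqref{G} fails, and it fails in every equivalent norm.
\end{example}

Our first aim is to characterize strict separation by the whole family $\BP$. The conditions involve the sets
\begin{align*}
\Pi_C&:=\cl\{a+t(a-b)\mid a\in S_C,\ b\in S_K,\ t\geq0\}, & T&:=\Pi_C\cap\Pi_K,\\
\Pi_K&:=\cl\{b+t(b-a)\mid a\in S_C,\ b\in S_K,\ t\geq0\}, & E&:=B_C\cup B_K\cup\{0_X\},
\end{align*}
and the least constant $L=L(C,K)\geq 0$ such that
\begin{equation}\label{eq:L}
\sum_i\|c_i\|-\sum_j\|k_j\|\leq L\,\Big\|\sum_i c_i-\sum_j k_j\Big\|
\end{equation}
for all finite families $(c_i)$ in $C$ and $(k_j)$ in $K$. We put $L(C,K):=\infty$ if there is no such constant. We prove the following.
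\begin{itemize}
\item In every normed space, $(C,K)$ is strictly separated if and only if $E$ is covered by countably many convex sets, each at positive distance from $\Pi_C$ or from $\Pi_K$ (Theorem~\ref{th:main}). Condition \eqref{G} is exactly the case of a finite cover.
\item For separable cones, the criterion becomes
\begin{equation}\label{P}
T\cap E=\emptyset.\tag{P}
\end{equation}
The same is true for closed convex cones in strictly convex spaces and in weakly compactly generated Banach spaces (Theorem~\ref{th:main}).
\item For closed convex cones in nearly very convex spaces, a class containing all reflexive and all locally uniformly rotund spaces, the criterion becomes (Theorem~\ref{th:convex})
\begin{equation}\label{I}
C\cap K=\{0_X\}\quad\text{and}\quad\min\{L(C,K),L(K,C)\}<\infty.\tag{I}
\end{equation}
\item In spaces with property (C), a pair is strictly separated as soon as all its subpairs with at most $\aleph_1$ rays are (Theorem~\ref{th:rays}).
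\end{itemize}

Our second aim is to find the exact range of \eqref{G}, \eqref{I} and \eqref{P}. For a Banach space $X$, Theorems~\ref{th:G}, \ref{th:I} and \ref{th:P} give the following answer.
\begin{center}
\begin{tabular}{c|l|l}
Condition & characterizes separation of & if and only if\\\hline
\eqref{G} & all closed cones & $X$ is finite-dimensional\\
\eqref{G} & all closed convex cones & $X$ is reflexive\\
\eqref{I} & all closed convex cones & $X$ is nearly very convex\\
\eqref{P} & all cones (or all closed cones) & all non-trivial closed pointed convex cones\\
 & & in quotients of $X$ have convex bases
\end{tabular}
\end{center}

\begin{remark}
Later work on Bishop-Phelps separation has taken other directions. The separation theorem for co-radiant sets in \cite{GM1} assumes a gap condition for the generated cones. In \cite{GM2}, sets with compact sets of directions are separated from closed cones by finite unions of Bishop-Phelps cones, provided that all points of the unit sphere are denting points. To our knowledge, separation by a single unrestricted Bishop-Phelps cone has not been characterized before.

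Several of our tools are classical. The sets $\Pi_C$ and $\Pi_K$ are closures of Rockafellar's penumbras \cite[Sec.~3]{Rockafellar}, which Soltan \cite{Soltan} used to study separating hyperplanes in $\RR^n$. In finite dimensions, \eqref{P} belongs to that theory (see also \cite{Klee}). Summing countably many functionals to obtain a strictly positive one goes back at least to \cite{KR}, and the Lindel\"of form of the argument is familiar from the Kreps-Yan theorem \cite{Rokhlin}. James \cite{James} characterized weak compactness by linear separation. Uncountable biorthogonal systems play a role similar to ours in the theory of support sets \cite{BV}.
\end{remark}

Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:conditions} gives dual descriptions of $L(C,K)$, $\Pi_C$ and $\Pi_K$. The separation theorems are proved in Section~\ref{sec:separation}, and the table above in Section~\ref{sec:range}. Section~\ref{sec:conclusions} lists the questions that remain.

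\section{Preliminaries in Real Normed Spaces}\label{sec:prelim}

\subsection{Cones and separating functions}

We write $\mathbb B_X$ and $\mathbb S_X$ for the closed unit ball and the unit sphere, and $d(A,B):=\inf\{\|a-b\|\mid a\in A,\ b\in B\}$. A cone is a set $D$ with $0_X\in D=\RR_+\cdot D$. It is non-trivial if $\{0_X\}\neq D\neq X$. We put
$$
D^+:=\{x^*\in X^*\mid x^*\geq0\text{ on }D\},\qquad D^\#:=\{x^*\in X^*\mid x^*>0\text{ on }D\setminus\{0_X\}\}.
$$
A non-trivial convex cone $D$ has a convex base if and only if $D^\#\neq\emptyset$ (see \cite[Sec.~2.2]{GGMT}). If $A$ is closed and bounded and $0_X\notin A$, then $\RR_+\cdot A$ is closed.

Let $\Sigma$ be the set of continuous affine functions $\sigma=x^*-\alpha$ satisfying
$$
\sigma\geq0\text{ on }B_C\qquad\text{and}\qquad\sigma\leq0\text{ on }B_K,
$$
and let $\Sigma_1$ consist of those with $\|x^*\|_*\leq1$. We regard $\Sigma$ as a closed convex cone in the Banach space $X^*\times\RR$. Its only constant element is $0$. Exchanging $C$ and $K$ replaces $\Sigma$ by $-\Sigma$.

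\begin{lemma}\label{lem:dictionary}
The pair $(C,K)$ is strictly separated if and only if some $\sigma=x^*-\alpha\in\Sigma$ has no zero in $E$, that is, $\alpha\neq0$ and
\begin{equation}\label{eq:strict}
x^*(k)<\alpha<x^*(c)\qquad\text{for all }c\in B_C,\ k\in B_K.
\end{equation}
The elements of $\mathcal N(C,K\mid\BP)$ are the cones $C(x^*,\alpha)$ with $\alpha>0$ that satisfy \eqref{eq:strict}.
\end{lemma}

\begin{proof}
Condition \eqref{eq:strict} forces $|\alpha|<\|x^*\|_*$. The interior of a cone $C(x^*,\alpha)\in\BP$ is $\{x\mid x^*(x)>\alpha\|x\|\}$. This gives the second statement by homogeneity. For $\alpha<0$, apply it to $(K,C)$ and $(-x^*,-\alpha)$.
\end{proof}

\subsection{Some classes of normed spaces}

A closed convex set $F\subseteq X$ has Corson's \textbf{property (C)} \cite{Corson} if every family of closed convex subsets of $F$ with empty intersection has a countable subfamily with empty intersection. This holds if $F$ is Lindel\"of in the weak topology. Separable sets are weakly Lindel\"of. So are weakly compactly generated (WCG) Banach spaces, in particular reflexive spaces (see \cite{FHHMZ}).

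For $g\in X^*$ with $\|g\|_*\leq1$, let $F_g:=\{x\in\mathbb B_X\mid g(x)=1\}$. This is a closed convex subset of $\mathbb S_X$, possibly empty. If $X$ is strictly convex, it has at most one point.

\begin{definition}[cf.\ \cite{ZS}]
The space $X$ is \textbf{nearly very convex} if, whenever $\|g\|_*=1$ and $F_g\neq\emptyset$, every sequence $(x_n)$ in $\mathbb B_X$ with $g(x_n)\to1$ has a weak cluster point in $X$.
\end{definition}

Reflexive spaces have this property. So do locally uniformly rotund spaces, since there $x\in F_g$ gives $\|x+x_n\|\to2$ and hence $x_n\to x$.

The next lemma is needed only in Section~\ref{sec:range}.

\begin{lemma}\label{lem:basic}
Let $X$ be a Banach space, $\|g\|_*=1$ and $x_0\in\mathbb S_X$. Suppose that some sequence $(y_n)$ in $\mathbb B_X$ with $g(y_n)\to1$ has no weak cluster point. Then there are $x_1,x_2,\ldots\in\mathbb B_X$ with $g(x_n)\geq1-2^{-n}$ such that $(x_n)_{n\geq0}$ is a basic sequence. Its coefficient functionals have uniformly bounded extensions $x_n^*\in X^*$, and $h:=\sum_{n\geq1}2^{-n}x_n^*$ satisfies
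$$
h(x_0)=0\qquad\text{and}\qquad h(x_n)=2^{-n}\quad(n\geq1).
$$
\end{lemma}

\begin{proof}
We may assume $g(y_n)\geq1/2$ for all $n$. By a theorem of Kadec and Pe\l czy\'nski \cite[Th.~1.5.6]{AK}, a bounded subset of a Banach space that is bounded away from the origin and is not relatively weakly compact contains a basic sequence. Take such a sequence in $\{y_n\mid n\in\NN\}$. Its terms are distinct, so $g$ tends to $1$ along it. The closed spans of its tails intersect in $\{0_X\}$, so one of them omits $x_0$. Choose a subsequence $(x_n)_{n\geq1}$ of that tail with $g(x_n)\geq1-2^{-n}$. Then $(x_n)_{n\geq0}$ is basic. Its coefficient functionals are uniformly bounded because $\|x_n\|\geq1/2$, and we extend them by the Hahn-Banach theorem.
\end{proof}

\section{Separation Conditions Without a Gap}\label{sec:conditions}

\subsection{Non-symmetric conditions}

We first identify $L(C,K)$ by an argument of Mazur-Orlicz type \cite{MO}.

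\begin{proposition}\label{prop:L}
We have $L(C,K)=\min\{\|x^*\|_*\mid x^*-1\in\Sigma\}$, where $\min\emptyset=\infty$.
\end{proposition}

\begin{proof}
If $x^*-1\in\Sigma$, the left side of \eqref{eq:L} is at most $x^*(\sum c_i-\sum k_j)$. Hence $L(C,K)\leq\|x^*\|_*$.

Conversely, let $L:=L(C,K)<\infty$ and define
$$
p(x):=\inf\Big\{L\Big\|x+\sum c_i-\sum k_j\Big\|-\sum\|c_i\|+\sum\|k_j\|\Big\},
$$
where the infimum runs over all finite families in $C$ and $K$. By \eqref{eq:L}, $-L\|x\|\leq p(x)\leq L\|x\|$. Scaling and concatenating families shows that $p$ is sublinear. Choose a linear functional $x^*\leq p$. Then $\|x^*\|_*\leq L$. For $c\in C$ and $k\in K$ we have $x^*(-c)\leq p(-c)\leq-\|c\|$ and $x^*(k)\leq p(k)\leq\|k\|$. Thus $x^*-1\in\Sigma$.
\end{proof}

When $K$ is convex, the points at which strictness can fail may be confined to one face of the unit ball.

\begin{proposition}\label{prop:face}
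Let $K$ be convex and $x^*-1\in\Sigma$. Then $x^*=g+h$, where $\|g\|_*\leq1$, $h\geq0$ on $C$ and $h\leq0$ on $K$. Moreover, $g+2h-1\in\Sigma$, and all zeros of this function in $E$ lie in $F_g$.
\end{proposition}

\begin{proof}
Put $p(x):=\inf_{k\in K}(\|x+k\|-x^*(k))$. Since $x^*\leq\|\cdot\|$ on $K$, we have $|p(x)|\leq\|x\|$. Since $K$ is a convex cone, $p$ is sublinear. Choose a linear $g\leq p$ and put $h:=x^*-g$. Then $\|g\|_*\leq1$. For $k\in K$, the inequality $g(-k)\leq p(-k)\leq-x^*(k)$ gives $h(k)\leq0$. For $c\in C$ we have $h(c)\geq\|c\|-g(c)\geq0$. Therefore $h\in\Sigma$ and $g+2h-1=(x^*-1)+h\in\Sigma$.

This function does not vanish at $0_X$. The two summands never have opposite signs on $B_C\cup B_K$, so at a zero $x$ in that set both vanish. This gives $g(x)=1$.
\end{proof}

\subsection{Symmetric conditions}

\begin{proposition}\label{prop:penumbra}
For every non-empty convex set $A\subseteq X$,
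\begin{equation}\label{eq:distance}
d(A,\Pi_K)=\max_{\sigma\in\Sigma_1}\ \inf_{x\in A}\sigma(x)\qquad\text{and}\qquad d(A,\Pi_C)=\max_{\sigma\in\Sigma_1}\ \inf_{x\in A}(-\sigma(x)).
\end{equation}
Consequently, the following assertions hold:
\begin{itemize}
\item[$1^\circ$] $\Pi_C=\bigcap_{\sigma\in\Sigma}\{\sigma\geq0\}$ and $\Pi_K=\bigcap_{\sigma\in\Sigma}\{\sigma\leq0\}$.
\item[$2^\circ$] $T$ is the set of common zeros of $\Sigma$. In particular, it is a closed affine subspace or is empty.
\item[$3^\circ$] $0_X\notin T$ if and only if $\min\{L(C,K),L(K,C)\}<\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
By symmetry it suffices to prove the first formula in \eqref{eq:distance}. A convex combination of points $(1+t)b-ta$ with $a\in S_C$, $b\in S_K$, $t\geq0$ is again of this form. So $\Pi_K$ is convex. For $\sigma\in\Sigma$,
$$
\sigma((1+t)b-ta)=(1+t)\sigma(b)-t\sigma(a)\leq0.
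$$
Hence $\sigma\leq0$ on $\Pi_K$, and $\inf_A\sigma\leq d(A,\Pi_K)$ for $\sigma\in\Sigma_1$. If $d(A,\Pi_K)=0$, equality holds for $\sigma=0$.

Let $r:=d(A,\Pi_K)>0$. Separating $A-\Pi_K$ from the open ball of radius $r$, we obtain $x^*$ with $\|x^*\|_*=1$ and $\inf_Ax^*\geq\alpha+r$, where $\alpha:=\sup_{\Pi_K}x^*$ is finite. Letting $t\to\infty$ in the definition of $\Pi_K$ gives $x^*(b)\leq x^*(a)$ for all $a\in S_C$ and $b\in S_K$. It follows that $\alpha=\sup_{S_K}x^*\leq\inf_{S_C}x^*$. Thus $x^*-\alpha$ belongs to $\Sigma_1$ and attains the maximum.

Taking singletons for $A$ gives $1^\circ$ and $2^\circ$. Assertion $3^\circ$ follows from $2^\circ$ and Proposition~\ref{prop:L}.
\end{proof}

Thus \eqref{P} says that $\Sigma$ has no common zero in $E$. Strict separation requires that countably many functions suffice.

\begin{proposition}\label{prop:sum}
The pair $(C,K)$ is strictly separated if and only if some countable subset of $\Sigma$ has no common zero in $E$.
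\end{proposition}

\begin{proof}
Necessity is contained in Lemma~\ref{lem:dictionary}. Conversely, let $(\sigma_n)$ be a sequence in $\Sigma$ without a common zero in $E$. Choose $\varepsilon_n>0$ such that $\sigma:=\sum_n\varepsilon_n\sigma_n$ converges in $X^*\times\RR$. Then $\sigma\in\Sigma$. The terms are all non-negative on $B_C$ and all non-positive on $B_K$, so $\sigma$ has no zero in $B_C\cup B_K$. If $\sigma(0_X)=0$, replace $\sigma$ by $\sigma+\sigma_m$, where $\sigma_m(0_X)\neq0$. Now apply Lemma~\ref{lem:dictionary}.
\end{proof}

\section{Cone Separation by Arbitrary Bishop-Phelps Cones}\label{sec:separation}

\subsection{Non-symmetric strict cone separation}

The constant $L(C,K)$ decides which of two strictly separated cones can be enclosed, and how narrow the enclosing cone can be.

\begin{theorem}\label{th:orientation}
The following assertions are equivalent:
\begin{itemize}
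\item[$1^\circ$] $\mathcal N(C,K\mid\BP)\neq\emptyset$.
\item[$2^\circ$] $\mathcal S(C,K\mid\BP)\neq\emptyset$ and $L(C,K)<\infty$.
\end{itemize}
If they hold, then $\inf\{\|x^*\|_*/\alpha\mid \alpha>0,\ C(x^*,\alpha)\in\mathcal N(C,K\mid\BP)\}=L(C,K)$.
\end{theorem}

\begin{proof}
If \eqref{eq:strict} holds with $\alpha>0$, then $L(C,K)\leq\|x^*\|_*/\alpha$ by Proposition~\ref{prop:L}. Conversely, assume $2^\circ$. Take $y^*-\beta\in\Sigma$ without zeros in $E$, and $x^*-1\in\Sigma$ with $\|x^*\|_*=L(C,K)$. For every $t>0$, the pair $(x^*+ty^*,1+t\beta)$ satisfies \eqref{eq:strict}. For small $t$ we have $1+t\beta>0$, and $\|x^*+ty^*\|_*/(1+t\beta)\to L(C,K)$ as $t\to0$.
\end{proof}

For closed convex cones in a nearly very convex space, the first requirement in $2^\circ$ can be weakened to $C\cap K=\{0_X\}$.

\begin{theorem}\label{th:convex}
Let $X$ be nearly very convex, and let $C$ and $K$ be closed and convex. The following assertions are equivalent:
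\begin{itemize}
\item[$1^\circ$] $\mathcal N(C,K\mid\BP)\neq\emptyset$.
\item[$2^\circ$] $C\cap K=\{0_X\}$ and $L(C,K)<\infty$.
\item[$3^\circ$] $C\cap K=\{0_X\}$, and there is $M\geq0$ such that all finite families $(c_i)$ in $C$ satisfy
$$
\sum_i\|c_i\|-\Big\|\sum_ic_i\Big\|\leq M\,d\Big(\sum_ic_i,\,K\Big).
$$
\end{itemize}
In particular, $\mathcal S(C,K\mid\BP)\neq\emptyset$ if and only if \eqref{I} holds.
\end{theorem}

\begin{proof}
$2^\circ\Longleftrightarrow3^\circ$: Since $K$ is convex, the triangle inequality allows us to test \eqref{eq:L} with a single $k\in K$. For $s:=\sum c_i$ we have $\big|\|s\|-\|k\|\big|\leq\|s-k\|$. So each of the two inequalities implies the other, with the constant increased by $1$.

$1^\circ\Longrightarrow2^\circ$ follows from Theorem~\ref{th:orientation}.

$2^\circ\Longrightarrow1^\circ$: Take $x^*-1\in\Sigma$ and write $x^*=g+h$ as in Proposition~\ref{prop:face}.

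\textit{Case 1:} $F_g=\emptyset$. Then $g+2h-1$ has no zero in $E$, and Lemma~\ref{lem:dictionary} gives $1^\circ$.

\textit{Case 2:} $F_g\neq\emptyset$, so that $\|g\|_*=1$. We claim that $d(S_C,K)>0$. Otherwise there are $a_n\in S_C$ and $k_n\in K$ with $\|a_n-k_n\|\to0$. Then
$$
0\leq h(a_n)\leq h(a_n-k_n)\to0\qquad\text{and}\qquad 1\geq g(a_n)\geq1-h(a_n)\to1.
$$
Hence $(a_n)$ has a weak cluster point $a$, and $g(a)=1$. This point is also a weak cluster point of $(k_n)$. Both cones are weakly closed, so $0_X\neq a\in C\cap K$, a contradiction. The claim yields $y^*\in X^*$ with $0\leq\sup_Ky^*<\inf_{S_C}y^*$. Any $\alpha$ strictly between the last two numbers gives $C(y^*,\alpha)\in\mathcal N(C,K\mid\BP)$.

The final statement follows by applying the equivalence to $(C,K)$ and to $(K,C)$.
\end{proof}

\subsection{Symmetric strict cone separation}

We now come to the general characterization. By Theorem~\ref{th:orientation}, adding the requirement $L(C,K)<\infty$ turns it into a characterization of non-symmetric separation.

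\begin{theorem}\label{th:main}
Consider the following assertions:
\begin{itemize}
\item[$1^\circ$] $\mathcal S(C,K\mid\BP)\neq\emptyset$.
\item[$2^\circ$] $E$ is covered by countably many non-empty convex sets, each of which is at positive distance from $\Pi_C$ or from $\Pi_K$.
\item[$3^\circ$] Some closed affine hyperplane contains $T$ and does not meet $E$.
\item[$4^\circ$] $T\cap E=\emptyset$.
\end{itemize}
Then $1^\circ\Longleftrightarrow2^\circ\Longrightarrow3^\circ\Longrightarrow4^\circ$. If $X$ is weakly Lindel\"of (e.g., reflexive), then $1^\circ$--$3^\circ$ are equivalent. All four assertions are equivalent in each of the following cases:
\begin{itemize}
\item[\textup{(a)}] $E$ is weakly Lindel\"of (e.g., $C$ and $K$ are separable).
\item[\textup{(b)}] $C$ and $K$ are closed and convex, and every set $F_g$ has property \textup{(C)} (e.g., $X$ is strictly convex or is a WCG Banach space).
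\end{itemize}
\end{theorem}

\begin{proof}
Assume $1^\circ$ and take $\sigma\in\Sigma$ without zeros in $E$. The half-spaces $\{\sigma\geq1/n\}$ and $\{\sigma\leq-1/n\}$, $n\in\NN$, cover $E$. By Proposition~\ref{prop:penumbra} ($1^\circ$), they are at positive distance from $\Pi_K$ and $\Pi_C$, respectively. This proves $2^\circ$. The hyperplane $\{\sigma=0\}$ gives $3^\circ$, and $3^\circ\Longrightarrow4^\circ$ is immediate.

Assume $2^\circ$. For each set of the cover, \eqref{eq:distance} provides a function in $\Sigma$ with no zero in that set. Proposition~\ref{prop:sum} gives $1^\circ$.

Next, suppose that $E\subseteq G\subseteq X\setminus T$ for a weakly Lindel\"of set $G$. The weakly open sets $\{\sigma\neq0\}$, $\sigma\in\Sigma$, cover $G$ by Proposition~\ref{prop:penumbra} ($2^\circ$). A countable subcover and Proposition~\ref{prop:sum} give $1^\circ$. Under $4^\circ$ and (a), we take $G:=E$. If $X$ is weakly Lindel\"of and $3^\circ$ holds, we take for $G$ the complement of the hyperplane, which is a countable union of weakly closed half-spaces.

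Finally, assume $4^\circ$ and (b). By Proposition~\ref{prop:penumbra} ($3^\circ$) and symmetry, we may suppose that $L(C,K)<\infty$. Propositions~\ref{prop:L} and \ref{prop:face} give $\sigma_0\in\Sigma$ whose zeros in $E$ all lie in one set $F_g$. The sets
$$
C\cap F_g\cap\{\sigma=0\},\qquad\sigma\in\Sigma,
$$
are closed convex subsets of $F_g$. Their intersection is contained in $B_C\cap T=\emptyset$. By property (C), countably many functions in $\Sigma$ have no common zero in $C\cap F_g$. The same argument applies to $K\cap F_g$. These two countable families and $\sigma_0$ have no common zero in $E$, so Proposition~\ref{prop:sum} gives $1^\circ$.
\end{proof}

\begin{remark}
Condition \eqref{G} holds exactly when the cover in $2^\circ$ can be chosen finite. Under \eqref{G} there are $x^*$ and $\alpha\neq0$ with $\sup_{S_K}x^*<\alpha<\inf_{S_C}x^*$, so two of the half-spaces in the proof cover $E$. Conversely, consider the members of a finite cover that meet $B_C$. Since $B_C\subseteq\Pi_C$, they are at positive distance from $\Pi_K$. The sum $\sigma$ of the corresponding maximizers in \eqref{eq:distance} satisfies $\inf_{S_C}\sigma>0\geq\sup_{S_K}\sigma$, which gives \eqref{G}.
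\end{remark}

Kirchberger's theorem \cite{Kirchberger} says that strict separation of two finite subsets of $\RR^n$ by a hyperplane can be tested on $n+2$ points. We prove an infinite-dimensional counterpart for cones. For a cardinal $\kappa$, a \textbf{$\kappa$-subpair} of $(C,K)$ consists of non-trivial cones $C'\subseteq C$ and $K'\subseteq K$, each a union of at most $\kappa$ rays.

\begin{theorem}\label{th:rays}
The following assertions hold:
\begin{itemize}
\item[$1^\circ$] Every $\aleph_0$-subpair of $(C,K)$ is strictly separated if and only if \eqref{P} holds.
\item[$2^\circ$] Let $X$ have property \textup{(C)}. Then $(C,K)$ is strictly separated if and only if every $\aleph_1$-subpair is strictly separated.
\end{itemize}
\end{theorem}

\begin{proof}
A set $M\subseteq B_C\cup B_K$ that meets both norm-bases generates the subpair with norm-bases $M\cap B_C$ and $M\cap B_K$. Denote the objects attached to this subpair by $\Pi_C^M$, $\Pi_K^M$, $T^M$ and $\Sigma^M$. The first three increase with $M$ and are contained in $\Pi_C$, $\Pi_K$ and $T$, respectively. Each point $a+t(a-b)$ or $b+t(b-a)$ involves only finitely many elements of the norm-bases. Hence, for every $y\in X$, we can fix a countable set $M(y)$ of this kind such that
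\begin{equation}\label{eq:reflect}
d(y,\Pi_C^{M(y)})=d(y,\Pi_C)\qquad\text{and}\qquad d(y,\Pi_K^{M(y)})=d(y,\Pi_K).
\end{equation}

$1^\circ$. Condition \eqref{P} passes to subpairs, so sufficiency follows from Theorem~\ref{th:main}~(a). Conversely, let $y\in T\cap E$. Put $M:=M(y)$, adjoining $y$ if $y\neq0_X$. By \eqref{eq:reflect}, $y\in T^M\cap(M\cup\{0_X\})$. By Theorem~\ref{th:main}, the subpair generated by $M$ is not strictly separated.

$2^\circ$. Necessity is clear. Suppose that all $\aleph_1$-subpairs are strictly separated, but $(C,K)$ is not. By $1^\circ$, some element of $\Sigma$ does not vanish at $0_X$. Proposition~\ref{prop:sum} therefore shows that
\begin{equation}\label{eq:commonzero}
\text{every countable subset of $\Sigma$ has a common zero in $B_C\cup B_K$.}
\end{equation}
For each $y\in X$, use \eqref{eq:distance} to fix $\sigma_y,\tau_y\in\Sigma_1$ with $\sigma_y(y)=d(y,\Pi_K)$ and $-\tau_y(y)=d(y,\Pi_C)$. Put $Z_y:=\{\sigma_y=0\}\cap\{\tau_y=0\}$.

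We construct countable sets $M_\xi\subseteq B_C\cup B_K$, $\xi<\omega_1$, by recursion. Let $Q_\xi$ be the linear span over $\mathbb Q$ of $\bigcup_{\eta<\xi}M_\eta$, so that $Q_0=\{0_X\}$. It is countable. By \eqref{eq:commonzero} we can choose
$$
e_\xi\in(B_C\cup B_K)\cap\bigcap_{y\in Q_\xi}Z_y,\qquad\text{and we put}\qquad M_\xi:=\{e_\xi\}\cup\bigcup_{y\in Q_\xi}M(y).
$$
Let $M:=\bigcup_{\xi<\omega_1}M_\xi$, $Q:=\bigcup_{\xi<\omega_1}Q_\xi$ and $Y:=\cl Q$. Then $Y$ is a closed subspace containing $M$. We claim that
\begin{equation}\label{eq:trap}
Y\cap\bigcap_{y\in Q}Z_y\subseteq T^M.
\end{equation}
Let $x$ belong to the left side, and let $y\in Q$. Since $M(y)\subseteq M$ and $\sigma_y(x)=0$,
$$
d(x,\Pi_K^M)\leq\|x-y\|+d(y,\Pi_K)=\|x-y\|+\sigma_y(y)-\sigma_y(x)\leq2\|x-y\|.
$$
Letting $y\to x$ gives $x\in\Pi_K^M$. The functions $\tau_y$ give $x\in\Pi_C^M$ in the same way. This proves \eqref{eq:trap}.

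The set $M$ has at most $\aleph_1$ elements. By hypothesis, some $\rho\in\Sigma^M$ has no zero in $M$. By Proposition~\ref{prop:penumbra} ($2^\circ$), $\rho$ vanishes on $T^M$. Hence, for each $n\in\NN$ and each sign, \eqref{eq:trap} shows that the closed convex sets
$$
\{x\in Y\mid\pm\rho(x)\geq1/n\}\cap Z_y,\qquad y\in Q,
$$
have empty intersection. By property (C), countably many indices $y$ suffice. Collecting them over all $n$ and both signs gives a countable subset of $Q$, which lies in some $Q_\xi$. The point $e_\xi\in Y$ belongs to all the corresponding sets $Z_y$. Thus $|\rho(e_\xi)|<1/n$ for every $n$. This is a contradiction, because $e_\xi\in M$.
\end{proof}

Corollary~\ref{cor:sets} will show that $\aleph_1$ cannot be lowered in any non-separable WCG space. We end the section by showing that the assumption on the faces in Theorem~\ref{th:main}~(b) cannot be omitted.

\begin{example}\label{ex:faces}
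Let $H:=\ell_2(\omega_1)$ with positive cone $H_+$. Put $\Gamma:=H_+\cap\mathbb S_H$ and $X:=\ell_1(\Gamma)$. The operator $R\colon X\to H$ given by $Re_\gamma:=\gamma$ is bounded and onto, and it is not injective. Let $C$ be the positive cone of $X$ and $K:=\ker R$. Then $Rc\in H_+\setminus\{0\}$ for all $c\in B_C$. For $v\in H_+$ consider
$$
\sigma_v(x):=\sum_{\gamma\in\Gamma}x_\gamma+\langle v,Rx\rangle-1.
$$
This function is non-negative on $B_C$. It is negative at $0_X$, and also on $B_K$, since $B_K$ does not meet $C$. Moreover, $\sigma_{Rc}(c)>0$ for $c\in B_C$. So \eqref{P} holds.

Suppose that \eqref{eq:strict} holds. Since $K=-K$, we have $\alpha>0$, and we may take $\alpha=1$. Write $x^*=g+h$ as in Proposition~\ref{prop:face}. Then $h$ vanishes on $\ker R$, so $h=\langle v,R\,\cdot\,\rangle$ for some $v\in H$ by the open mapping theorem. Also $\langle v,\gamma\rangle=x^*(e_\gamma)-g(e_\gamma)>0$ for every $\gamma\in\Gamma$. Thus $v$ has uncountably many positive coordinates, which is impossible.
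\end{example}

\section{The Range of the Criteria and the Existence of Convex Bases}\label{sec:range}

The counterexamples in this section must be built in whichever norm is given. For nonconvex cones, the following lemma does this by moving a question about linear functionals onto the unit sphere.

\begin{lemma}\label{lem:transfer}
Let $D\subseteq X$ be a non-trivial closed cone, and let $z\in D$ with $\|z\|=1/2$. Let $C$ and $K$ be the cones with norm-bases
$$
B_C=(z+D)\cap\mathbb S_X\qquad\text{and}\qquad B_K=(z-D)\cap\mathbb S_X.
$$
They are non-trivial and closed, and the following assertions hold:
\begin{itemize}
\item[$1^\circ$] $(C,K)$ is strictly separated if and only if $D^\#\neq\emptyset$.
\item[$2^\circ$] If \eqref{G} holds, then $\inf_{B_D}x^*>0$ for some $x^*\in X^*$.
\item[$3^\circ$] If each $y\in D\setminus\{0_X\}$ satisfies $h(y)>0$ for some $h\in D^+$, then \eqref{P} holds.
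\end{itemize}
\end{lemma}

\begin{proof}
Every ray issuing from $z$ meets $\mathbb S_X$ exactly once, at a distance from $z$ in $[1/2,3/2]$. Hence $B_C$ and $B_K$ are non-empty, closed, proper subsets of $\mathbb S_X$. For each $y\in B_D$, it also follows that there are $c\in B_C$ and $k\in B_K$ with $c-k=sy$ and $1\leq s\leq3$. Applying a separating functional to this equation proves $2^\circ$ and the necessity in $1^\circ$.

For $h\in D^+$, put $\sigma_h:=h-h(z)$. Then $\sigma_h(z\pm y)=\pm h(y)$, so $\sigma_h\in\Sigma$. Every point of $E$, including $0_X=z-z$, has the form $z\pm y$ with $y\in D\setminus\{0_X\}$. This proves $3^\circ$ and the sufficiency in $1^\circ$.
\end{proof}

We shall also use Riesz's lemma in the following form: every infinite-dimensional normed space contains unit vectors $y_n$ with
\begin{equation}\label{eq:riesz}
\|y_m\pm y_n\|\geq3/4\qquad(m\neq n).
\end{equation}

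\begin{theorem}\label{th:G}
Let $X$ be a Banach space. The following assertions hold:
\begin{itemize}
\item[$1^\circ$] Every strictly separated pair of closed cones satisfies \eqref{G} if and only if $X$ is finite-dimensional.
\item[$2^\circ$] Every strictly separated pair of closed convex cones satisfies \eqref{G} if and only if $X$ is reflexive.
\end{itemize}
\end{theorem}

\begin{proof}
$1^\circ$. In finite dimensions, closed cones have compact norm-bases, so \eqref{eq:strict} implies \eqref{G}. Let $X$ be infinite-dimensional. Choose $h\in X^*$ and $u\in X$ with $h(u)>0$ and $\|u\|\leq1/4$. Choose unit vectors $y_n\in\ker h$ satisfying \eqref{eq:riesz}. The vectors $\pm y_n+u/n$ have norms in $[3/4,5/4]$ and mutual distances at least $1/2$. So the union $D$ of their rays is a closed cone, and $h\in D^\#$. No functional has a positive infimum on $B_D$, because $(y_n+u/n)+(-y_n+u/n)\to0_X$. Now apply Lemma~\ref{lem:transfer} ($1^\circ$ and $2^\circ$).

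$2^\circ$. Let $X$ be reflexive, and let $C,K$ be closed convex cones satisfying \eqref{eq:strict} with, say, $\alpha>0$. Then $\cl S_C\subseteq C\setminus\{0_X\}$ and $\cl S_K\subseteq K$ are disjoint weakly compact sets. Their difference is closed and omits $0_X$, which gives \eqref{G}.

Let $X$ be non-reflexive. By James's theorem (see \cite{FHHMZ}), there is $g$ with $\|g\|_*=1$ and $g<1$ on $\mathbb B_X$. A maximizing sequence for $g$ in $\mathbb B_X$ has no weak cluster point. Take $(x_n)$ and $h$ from Lemma~\ref{lem:basic}, with any $x_0\in\mathbb S_X$. Let $C$ be the closed convex cone generated by $\{x_n\mid n\geq1\}$, and let $K:=\{h\leq0\}$.

We have $(g+h)(x_n)\geq1\geq\|x_n\|$ for $n\geq1$. Hence $g+h\geq\|\cdot\|$ on $C$, and $g+h\geq1$ on $\cl S_C$. Since $g<1$ on $\mathbb B_X$, it follows that $h>0$ on $\cl S_C$. Therefore
\begin{equation}\label{eq:nonreflexive}
g+2h>1\text{ on }\cl S_C\qquad\text{and}\qquad g+2h<1\text{ on }B_K,
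\end{equation}
so the pair is strictly separated. Choose $u$ with $h(u)=1$. Then $x_n\in C$, $x_n-2^{-n}u\in K$ and $\|x_n\|\to1$. Thus $d(B_C,B_K)=0$, and \eqref{G} fails.
\end{proof}

\begin{remark}
The first inequality in \eqref{eq:nonreflexive} holds in particular on the weak closure of $B_C$. So, without its weak compactness assumption, the implication $4^\circ\Longrightarrow1^\circ$ of \cite[Th.~4.7]{GGMT} fails in every non-reflexive Banach space.
\end{remark}

Next we show that the class of spaces in Theorem~\ref{th:convex} cannot be enlarged.

\begin{theorem}\label{th:I}
For a Banach space $X$, the following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] $X$ is nearly very convex.
\item[$2^\circ$] Every pair of closed convex cones that satisfies \eqref{I} is strictly separated.
\end{itemize}
\end{theorem}

\begin{proof}
$1^\circ\Longrightarrow2^\circ$ is part of Theorem~\ref{th:convex}. Suppose that $1^\circ$ fails. Then Lemma~\ref{lem:basic} applies to some $g$ and some $x_0\in F_g$. Let $C$ be the closed convex cone generated by $\{x_0+x_n\mid n\geq1\}$, and let $K:=\{h\leq0\}$.

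We check \eqref{I}. Since $(g+h)(x_0+x_n)\geq2\geq\|x_0+x_n\|$ and $g+h\leq\|\cdot\|$ on $K$, we have $g+h-1\in\Sigma$. Thus $L(C,K)<\infty$. Let $c\in C\cap K$. It lies in the closed span of $(x_n)_{n\geq0}$, and all its coefficients are non-negative. From $h(c)\leq0$ we get $c=tx_0$ with $t\geq0$. The functional $2g-3x_0^*$ takes the value $2g(x_n)-1\geq0$ at $x_0+x_n$, so it belongs to $C^+$. Its value at $c$ is $-t$. Hence $c=0_X$.

Suppose that $(x^*,\alpha)$ satisfies \eqref{eq:strict}. Since $\pm x_0\in B_K$, we have $\alpha>0$. Choose $u$ with $h(u)=1$ and put $k_n:=x_n-2^{-n}u\in K$. Then $\|k_n\|\to1$ and $\|x_0+x_n\|\to2$. Consequently,
\begin{align*}
x^*(x_0)&=x^*(x_0+x_n)-x^*(k_n)-2^{-n}x^*(u)\\
&\geq\alpha\|x_0+x_n\|-\alpha\|k_n\|-2^{-n}x^*(u)\longrightarrow\alpha.
\end{align*}
This contradicts \eqref{eq:strict} at $x_0\in B_K$. So $2^\circ$ fails.
\end{proof}

Bishop-Phelps cones and the set $T$ both depend on the norm. Nevertheless, the validity of criterion \eqref{P} depends only on the topology of $X$.

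\begin{theorem}\label{th:P}
For a normed space $X$, the following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] Every pair of cones that satisfies \eqref{P} is strictly separated.
\item[$2^\circ$] Every pair of closed cones that satisfies \eqref{P} is strictly separated.
\item[$3^\circ$] For every closed convex cone $W\subseteq X$, some $h\in W^+$ is positive on $W\setminus(-W)$.
\item[$4^\circ$] For every closed subspace $N\subseteq X$, every non-trivial closed pointed convex cone in $X/N$ has a convex base.
\end{itemize}
\end{theorem}

\begin{proof}
The closed pointed convex cones in $X/N$ correspond, by taking preimages, to the closed convex cones $W\subseteq X$ with $W\cap(-W)=N$. Every element of $W^+$ vanishes on $N$. This gives $3^\circ\Longleftrightarrow4^\circ$. The implication $1^\circ\Longrightarrow2^\circ$ is immediate.

$2^\circ\Longrightarrow3^\circ$: Put $N:=W\cap(-W)$. If $W=N$, take $h=0$. Assume $W\neq N$, and let $D\subseteq W$ be any non-trivial closed cone with $D\cap N=\{0_X\}$. For $y\in D\setminus\{0_X\}$ we have $-y\notin W$, so some element of $W^+\subseteq D^+$ is positive at $y$. Lemma~\ref{lem:transfer} and $2^\circ$ then give $D^\#\neq\emptyset$. It remains to choose $D$ suitably.

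\textit{Case 1:} $N$ is finite-dimensional. Let $P$ be a continuous projection with kernel $N$, and put $D:=W\cap P(X)$. Since $W+N=W$, we have $D=P(W)$. For $h\in D^\#$, the functional $h\circ P$ is as required.

\textit{Case 2:} $N$ is infinite-dimensional. Choose unit vectors $y_n\in N$ satisfying \eqref{eq:riesz}, and $u\in W\setminus N$ with $\|u\|\leq1/8$. The sets
$$
A_n:=\{\pm y_n+v+u/n\mid v\in N,\ \|v\|\leq1/4\}\subseteq W\setminus N
$$
are closed and have mutual distances at least $1/8$. So their union $A$ is closed. It is also bounded and omits $0_X$. Put
$$
D:=(\RR_+\cdot A)\cup\{w\in W\mid\|w\|\leq2d(w,N)\}.
$$
This is a non-trivial closed cone in $W$ with $D\cap N=\{0_X\}$. Let $h\in D^\#$. Averaging over the two signs gives $h(v)+h(u)/n>0$ for all $n$ and all $v\in N$ with $\|v\|\leq1/4$. Hence $h$ vanishes on $N$. For $w\in W\setminus N$, choose $v\in N$ with $\|w-v\|\leq2d(w,N)$. Then $w-v\in D\setminus\{0_X\}$, so $h(w)=h(w-v)>0$.

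$3^\circ\Longrightarrow1^\circ$: Assume \eqref{P}, and choose $\tau\in\Sigma$ with $\tau(0_X)\neq0$. This function is not constant.

\textit{Case 1:} $\Pi_C\cup\Pi_K=X$. The open half-space $\{\tau>0\}$ misses $\Pi_K$, so its closure lies in $\Pi_C$. Likewise $\{\tau\leq0\}\subseteq\Pi_K$. Thus $\{\tau=0\}\subseteq T$. By \eqref{P}, $\tau$ has no zero in $E$.

\textit{Case 2:} There is $z\notin\Pi_C\cup\Pi_K$. Then there are $\sigma_+,\sigma_-\in\Sigma$ with $\sigma_+(z)>0>\sigma_-(z)$. Let $W$ be the closed convex cone generated by $G:=(B_C-z)\cup(z-B_K)$. Given $x\in B_C\cup B_K$, use \eqref{P} to choose $\sigma\in\Sigma$ with $\sigma(x)\neq0$. Adding a non-negative multiple of $\sigma_+$ or $\sigma_-$ preserves this and allows us to assume $\sigma(z)=0$. The linear part $x^*$ of $\sigma$ then satisfies $x^*(y-z)=\sigma(y)$ for all $y\in X$. So $x^*\in W^+$, and $x^*$ is positive at the element of $G$ corresponding to $x$. This proves $G\subseteq W\setminus(-W)$.

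Take $h$ as in $3^\circ$. Then $h-h(z)$ belongs to $\Sigma$ and has no zero in $B_C\cup B_K$. This function and $\tau$ have no common zero in $E$, and Proposition~\ref{prop:sum} completes the proof.
\end{proof}

For the last result we use three known facts.
\begin{itemize}
\item Every WCG Banach space has a Markushevich basis (see \cite{FHHMZ}). If the space is non-separable, this is an uncountable biorthogonal system.
\item Under Martin's Maximum, every non-separable Banach space has an uncountable biorthogonal system (Todorcevic \cite{Todorcevic}).
\item Under the Continuum Hypothesis, there is a non-separable Banach space all of whose subsets are weakly Lindel\"of (Kunen; see \cite[Sec.~7]{Negrepontis}).
\end{itemize}

\begin{corollary}\label{cor:sets}
The assertions of Theorem~\ref{th:P} fail in every normed space with an uncountable biorthogonal system. Moreover:
\begin{itemize}
\item[$1^\circ$] Every non-separable WCG Banach space contains a pair of closed cones that is not strictly separated, although all its $\aleph_0$-subpairs are.
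\item[$2^\circ$] Under Martin's Maximum, \eqref{P} characterizes strict separation in a Banach space if and only if the space is separable.
\item[$3^\circ$] Under the Continuum Hypothesis, \eqref{P} characterizes strict separation in some non-separable Banach space.
\end{itemize}
\end{corollary}

\begin{proof}
Write the system as $(x_\gamma,x_\gamma^*)_{\gamma\in\Gamma\cup\{0\}}$, where $\Gamma$ is uncountable and $0\notin\Gamma$. Let $W$ be the closed convex cone generated by the vectors
$$
x_\gamma\quad(\gamma\in\Gamma)\qquad\text{and}\qquad x_0-\sum_{\gamma\in F}x_\gamma\quad(F\subseteq\Gamma\text{ finite}).
$$
For $\gamma\in\Gamma$, the functional $x_0^*+x_\gamma^*$ belongs to $W^+$ and is positive at $x_\gamma$. Hence $x_\gamma\in W\setminus(-W)$. Every $h\in W^+$ satisfies $h(x_\gamma)\geq0$ and $\sum_{\gamma\in F}h(x_\gamma)\leq h(x_0)$ for all finite $F$. So $h(x_\gamma)=0$ for all but countably many $\gamma$, and Theorem~\ref{th:P} ($3^\circ$) fails.

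Assertion $1^\circ$ now follows from Theorem~\ref{th:P} and Theorem~\ref{th:rays} ($1^\circ$). Assertions $2^\circ$ and $3^\circ$ follow from the facts quoted above and Theorem~\ref{th:main}~(a).
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Theorems~\ref{th:orientation} and \ref{th:main} characterize symmetric and non-symmetric strict separation by Bishop-Phelps cones with no assumption on the cones or on the normed space. They replace the gap condition, which misses strictly separated closed cones in every infinite-dimensional Banach space. This matters for scalarization. For a set $A$ with at least two points and $\bar x\in A$, the pairs $(x^*,\alpha)$ satisfying \eqref{eq:strict} for $K:=\RR_+\cdot(\bar x-A)$ are exactly those for which $x^*>\alpha$ on $B_C$ and $\bar x$ is the unique minimizer of $x\mapsto x^*(x-\bar x)+\alpha\|x-\bar x\|$ on $A$. Our results decide when such a pair with $\alpha>0$ exists.

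Two questions are left open here. Property (C) of the faces of the unit ball is sufficient for \eqref{P} to characterize the separation of closed convex cones, and Example~\ref{ex:faces} shows that some assumption is needed. We have not shown that this one is necessary. We have also not determined how many rays must be tested in Theorem~\ref{th:rays} when $X$ lacks property (C).

\end{document}
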